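# Label Noise Reverses the Implicit Bias of Weight Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mechanisms are known to make a diagonal linear network find sparse solutions without small initialization: weight normalization and label noise. We ask what happens when both are used, and prove that together they destroy sparsity. We study the stochastic gradient flow at any depth $L\ge2$ and a fixed small noise level $\sigma$. With high probability the training loss tends to zero while the magnitude parameter diverges like $t^{1/(2L+4)}$, with an explicit constant. In the signed model with normalized columns and $L\geq3$, the predictor forgets its initialization and converges to the minimal $\ell_2$-norm solution. A small learning rate ratio $\eta$ only postpones the failure. The flow finds the sparse solution and then leaves it abruptly at a time $C\sigma^{-2}\eta^{-4}$, and we determine $C$. Projecting the direction vector back to the unit sphere, which has no effect without noise, removes this cutoff. The proofs rest on an invariant of the noiseless flow whose evolution under noise has no martingale part.

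***Keywords —*** implicit regularization, weight normalization, label noise, stochastic gradient flow, diagonal linear network, L1 minimization

## 1 Introduction

An overparameterized model can fit its data in many ways, and the training algorithm decides among them. This choice is well understood for the diagonal linear network, which solves $Az=b$ by writing $z$ as an entry-wise power $x^L$ and minimizing

$$\mathcal L(x)=\frac1{2L}\|Ax^L-b\|^2. \tag{1.1}$$

Gradient flow from a small initialization nearly minimizes a weighted $\ell_1$-norm of $z$ [2, 3]. Small initialization is slow, and two ways of avoiding it have been found.

The first is weight normalization (WN) [4], which sets $x=ru/\|u\|$ and trains the magnitude $r$ and the direction $u$ separately. Let $\eta$ be the ratio of their learning rates. Building on [5], Chou, Rauhut and Ward [1] showed that WN acts like multiplying the initialization by

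$$\frac{r_\infty}{r_0}\exp\Big(\frac{r_0^2-r_\infty^2}{2\eta}\Big).$$

When the magnitude grows during training, this factor is exponentially small in $1/\eta$.

The second is label noise, where each gradient step uses a fresh random perturbation of $b$. At depth two, this leads to sparse recovery even from a large initialization [6, 7, 8].

In practice, normalized models are trained with noisy gradients. It is therefore natural to ask whether the bias found in [1], which is robust to the initialization, is also robust to noise. Since both mechanisms favour the same solutions, one might expect them to reinforce each other.

### 1.1 Our contribution and related work

We show that the opposite holds.

> *Under label noise, weight normalization drives the weights to infinity along the set of interpolating solutions.*

We determine the exact growth rate, the limiting predictor, and the time at which the sparse solution is lost. The cause is the following. Noise makes $\|u\|$ grow. This leaves $x$ unchanged, but it raises the effective learning rate ratio $\eta\|u\|^2$. Noise entering through the direction shrinks the effective initialization, whereas noise entering through the magnitude enlarges it. As the ratio grows, the second effect wins.

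The analyses of WN in [1, 5], and the recent mirror flow treatment in [16], concern deterministic training. For label noise, the works [7, 10, 11] show that small steps decrease the trace of the Hessian near the set of minimizers. In linear networks without normalization, this is beneficial [6, 7, 17, 18].

The closest result is that of Pillaud-Vivien, Reygner and Flammarion [8], whose noise model we use. They treat $L=2$ without normalization, at a fixed noise level and over infinite time, and prove that the flow implicitly solves a weighted Lasso. Our results also hold at a fixed noise level and over infinite time, and they cover every depth. From [8, 9] we take the idea of applying Itô's formula to an invariant of the noiseless flow. The invariant itself comes from [1, 5].

The growth of $\|u\|$ was already observed in [4]. It is usually regarded as a useful automatic decay of the learning rate [12]; see [13] for the general effect of noise on conserved quantities. Together with weight decay, normalization reduces sharpness [14], although sharpness depends on the parameterization [15]. To our knowledge, it was not known that the growth of $\|u\|$ reverses the implicit bias.

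### 1.2 Formulation

Let $A\in\mathbb R^{M\times N}$, $b\in\mathbb R^M$, and let $L\ge2$ be an integer. For $r>0$ and $u>0$ put

$$\hat u=\frac u{\|u\|},\qquad x=r\hat u,\qquad z=x^L,\qquad f=A\hat u^L,\qquad y=b-Az .$$

Let $B$ be a standard Brownian motion in $\mathbb R^M$ and let $dY=y\,dt+\sigma\,dB$. The **noisy flow with WN** is the Itô equation

$$dr=\eta\,r^{L-1}\langle f,dY\rangle,\qquad du=\frac{r^L}{\|u\|}(I-\hat u\hat u^\top)\big(\hat u^{L-1}\odot A^\top dY\big), \tag{1.2}$$

started from $r_0>0$ and $u_0>0$ with $\|u_0\|=1$. It has a unique solution until it leaves every compact subset of $\{r>0,u>0\}$.

For $\sigma=0$ this is the flow of [1], where $\eta$ is called $\tilde\eta$. For $\sigma>0$, its Euler–Maruyama scheme is gradient descent on $\mathcal L(ru/\|u\|)$ with fresh Gaussian label noise, and $\sigma^2$ is the step size times the label variance.

### 1.3 Notation and outline

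Powers, logarithms and inequalities of vectors are entry-wise, $\odot$ is the entry-wise product, and $\|\cdot\|$ is the Euclidean norm. The columns of $A$ are $a_i$. We set $h_i=\|a_i\|^2$, $k=L-2$ and $S_+=\{z\ge0:Az=b\}$. For $w\geq0$ let

$$J(w)=A\operatorname{diag}(w^{2L-2})A^\top,\qquad E(w)=\sum_ih_iw_i^{2L-2},\qquad V(w)=E(w)-\|Aw^L\|^2 .$$

We abbreviate $V(\hat u)$ to $V$. For vectors in $\mathbb R^N$, the symbol $\equiv$ denotes equality modulo the range of $A^\top$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

Section 2 states the results, Section 3 proves them, and Section 4 discusses what remains open. Technical lemmas are proved in Appendix A.

## 2 Main Results

We assume the following throughout.

- **(A1)** $A$ has rank $M$ and no zero column, and $Av=0$ for some $v>0$.
- **(A2)** $b$ is not a non-negative multiple of a column of $A$.
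- **(A3)** The flow with $\sigma=0$ reaches a loss below $\mathcal L(0)$. This holds for every $\eta$ if $\mathcal L(x_0)\le\mathcal L(0)$.
- **(A4)** If $L=2$, then either all columns have the same norm or any $M$ columns are linearly independent.

Let $\mathcal M=\{w\ge0:\|w\|=1,\ Aw^L=0\}$ and $E_*=\min_{\mathcal M}E$. For $L\ge3$ the minimizer is unique (Lemma 3.3), and we call it $u_*$. For $L=2$, let $u_*$ be the minimizer $w$ with the least relative entropy $\mathrm{KL}(w^2\,|\,u_0^2)$.

**Theorem 2.1 (Reversal of implicit regularization).** *Fix any $\eta>0$. There are events $\Omega_\sigma$, with $\mathbb P(\Omega_\sigma)\to1$ as $\sigma\to0$, on which the solution of (1.2) exists for all time and the following holds as $t\to\infty$.*

1. *The loss $\mathcal L(x(t))$ tends to $0$, and $\hat u(t)\to u_*$.*
2. *The magnitude satisfies*
$$\frac{r(t)^{2L+4}}{t}\longrightarrow\frac{(L+2)\,\sigma^2\eta^2\,\|b\|^4}{(L+1)\,L^2\,E_*}. \tag{2.1}$$
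*In particular, $\|z(t)\|_1$ diverges like $t^{L/(2L+4)}$.*

*Proof.* See Section 3.3.

Solutions of either sign are obtained by taking $A=[A_0,-A_0]$ and $z=(z_+,z_-)$, with predictor $\beta=z_+-z_-$. The divergence of $z$ could then cancel and leave a sparse $\beta$. It does cancel, but the limit is that of a kernel method.

**Theorem 2.2 (Limit of the signed model).** *Let $A=[A_0,-A_0]$. If $L=2$, assume also that $u_{0,+}=u_{0,-}$. Then on $\Omega_\sigma$,*

$$\beta(t)\longrightarrow\operatorname*{arg\,min}_{A_0\beta=b}\ \sum_i\rho_i\beta_i^2,\qquad \rho_i=\begin{cases}u_{0,i}^{-2}&\text{if }L=2,\\ h_i^{(L-1)/(L-2)}&\text{if }L\ge3.\end{cases}$$

*In particular, if $L\ge3$ and the columns have equal norms, the limit is $A_0^\dagger b$, whatever $r_0$, $u_0$ and $\eta$ are.*

*Proof.* See Section 3.3.

We now turn to the regime of [1], where $\eta$ is small. Suppose that the weighted $\ell_1$-norm $\langle u_0^{2-L},z\rangle$ has a unique minimizer $z^\circ$ on $S_+$. Write $z^\circ=(r_\circ u_\circ)^L$ with $r_\circ>0$, $u_\circ\geq0$ and $\|u_\circ\|=1$. Suppose also that (A3) holds for all small $\eta$ and that

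$$r_0<r_{\min}:=\min_{z\in S_+}\|z^{1/L}\| .$$

As in [1], $r_0<\|A^\dagger b\|^{1/L}$ is enough for the last condition. Define

$$T=\frac{V(u_\circ)\,r_\circ^{2L+4}\,(r_\circ^2-r_0^2)^2}{2\|b\|^4}\cdot\frac1{\sigma^2\eta^4}. \tag{2.2}$$

**Theorem 2.3 (Lifetime of the sparse solution).** *For every $\epsilon\in(0,1)$ and all sufficiently small $\eta$ there is a time $t_1$, independent of $\sigma$, such that the following holds with probability tending to $1$ as $\sigma\to0$.*

1. *$\|Az(t)-b\|\le\epsilon$ for all $t\ge t_1$.*
2. *$\|z(t)-z^\circ\|_1\le\epsilon$ for all $t\in[t_1,(1-\epsilon)T]$.*
3. *$\|z(t)\|_1\ge1/\epsilon$ for all $t\ge(1+\epsilon)T$.*

*Proof.* See Section 3.4.

Wu et al. [5] also study the variant that rescales $u$ to unit length after each step, and show that it has the same gradient flow as WN. Under label noise, its continuous-time model keeps the equation for $r$ in (1.2) and replaces the other one by

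$$d\hat u=r^L(I-\hat u\hat u^\top)\big(\hat u^{L-1}\odot A^\top dY\big)-\tfrac12\sigma^2r^{2L}V\,\hat u\,dt. \tag{2.3}$$

**Theorem 2.4 (Projection removes the cutoff).** *Consider the setting of Theorem 2.3, with equal column norms if $L=2$. For every $\epsilon>0$, all sufficiently small $\eta$, and every fixed $H>0$, the flow (2.3) satisfies $\|z(t)-z^\circ\|_1\le\epsilon$ on $[t_1,HT]$ with probability tending to $1$ as $\sigma\to0$.*

*Proof.* See Section 3.4.

We add some remarks on these statements.

- **Consequence for sparse recovery.** Let $A_0\in\mathbb R^{M\times n}$ have independent random signs as entries, and let $b=A_0\beta^*$. By symmetry, $\mathbb E\|A_0^\dagger b-\beta^*\|^2\ge(1-M/n)\|\beta^*\|^2$. This limit therefore needs order $n$ measurements, however sparse $\beta^*$ is. By Theorem 2.3, the training loss stays small while the sparse solution is lost.

- **Exponential magnification buys polynomial time.** The logarithm of the magnification is of order $1/\eta$. It decreases linearly in $\eta\|u\|^2$, which grows like $\eta\sigma\sqrt t$. This explains the exponent $4$ in (2.2).

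- **Relation to flatness.** At an interpolating point, the trace of the Hessian in $(r,u)$, weighted by the learning rates, is
$$L\Big(\frac{\eta\|b\|^2}{r^2}+\frac{r^{2L}V}{\|u\|^2}\Big).$$
Once $\|u\|$ is large, flatter means larger $r$. Our results are thus consistent with [7, 10, 11], although the proofs do not use them.

- **On the assumptions.** The positive kernel vector is assumed in [1] as well. It is automatic in the signed model, and likely for Gaussian matrices with $M\ll N$. Gaussian matrices satisfy (A4) almost surely. Assumption (A2) excludes 1-sparse solutions, at which $V=0$ and $\|u\|$ does not grow. Assumption (A3) is necessary for the noiseless flow to interpolate.

## 3 Proofs

The argument has four parts.

1. We assign an effective initialization to every state (Section 3.1).
2. We show that a suitable function of it is continuously differentiable along almost every path (Section 3.2).
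3. This gives deterministic bounds while the residual is small, and these bounds keep the residual small forever (Section 3.3).
4. We integrate the same identity for small $\eta$ (Section 3.4).

### 3.1 Basic properties

Put $\ell=r^L/\|u\|^2$ and $p_i=\hat u_i^ka_i-f$. The second equation in (1.2) and direct expansion give

$$du_i=\ell u_i\langle p_i,dY\rangle,\qquad\sum_i\hat u_i^2p_i=0,\qquad\sum_i\hat u_i^2p_ip_i^\top=J(\hat u)-ff^\top. \tag{3.1}$$

In particular $V=\sum_i\hat u_i^2\|p_i\|^2$, and Itô's formula gives $d\|u\|^2=\sigma^2\ell^2V\|u\|^2dt$.

Let $\chi(s)=\log s$ if $L=2$ and $\chi(s)=-s^{-k}/k$ if $L\ge3$, so that $\chi'(s)=s^{1-L}$. The *leaf* through $w>0$ is the set $\{w'>0:\chi(w')\equiv\chi(w)\}$. Gradient flow without normalization stays on one leaf [1]. We parameterize the leaf by $w_\lambda=\chi^{-1}(\chi(w)+A^\top\lambda)$, where $\lambda$ ranges over an open convex set. The function $\Psi(\lambda)=\|w_\lambda\|^2$ satisfies

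$$\nabla\Psi=2Aw_\lambda^L,\qquad\nabla^2\Psi=2L\,J(w_\lambda)\succ0 . \tag{3.2}$$

**Lemma 3.1 (Effective initialization).** *The leaf through $w$ has a unique point $\Pi(w)$ of least norm, and $A\Pi(w)^L=0$. It is a smooth function of $(I-A^\dagger A)\chi(w)$, and $\Pi(sw)=s\Pi(w)$ for $s>0$.*

Define $\phi\ge0$ and $\bar u\in\mathcal M$ by

$$\Pi(\hat u)=e^{-\phi/2}\,\bar u . \tag{3.3}$$

Then $x$ lies on the leaf through $re^{-\phi/2}\bar u$, so a large $\phi$ means a small effective initialization.

**Lemma 3.2 (Uniform estimates).** *Uniformly over unit vectors $\hat u>0$, we have $\phi\ge c\|f\|^2$, and $\phi\to0$ as $f\to0$.*

The set $\mathcal M_+=\{w\in\mathcal M:w>0\}$ is a smooth manifold. Its normal space at $w$ is the sum of $\mathbb Rw$ and $\{w^{L-1}\odot A^\top\lambda\}$, and these two spaces are orthogonal. Let $P_w$ be the orthogonal projection onto the tangent space.

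**Lemma 3.3 (Limit direction).**

1. *If $L\ge3$, then $E$ has a unique minimizer $u_*$ on $\mathcal M$. It is positive, and it is the only critical point of $E$ on $\mathcal M_+$.*
2. *If $L=2$, let $\pi_\tau$ minimize $\mathrm{KL}(\pi\,|\,u_0^2)+\tau\langle h,\pi\rangle$ over probability vectors in $\ker A$. Then $\pi_\tau$ is positive and continuous in $\tau\geq0$, and it tends to $u_*^2$ as $\tau\to\infty$. Moreover, $J(\pi_\tau^{1/2})\succeq cI$ for all $\tau\geq0$.*

**Lemma 3.4 (Residual).** *Let $q=\eta r^kf$. Then $dy=-K\,dY+\sigma^2R\,dt$, where*

$$K=Lr^L\big[\eta r^kff^\top+\ell\,(J(\hat u)-ff^\top)\big]\succeq Lr^L\min(\eta r^k,\ell)\,J(\hat u)$$

*and $\|R\|\le C\big(\|q\|^2\|Az\|+r^L\ell\|q\|+r^L\ell^2\big)$.*

Lemmas 3.1–3.4 are proved in Appendix A.

### 3.2 Drift of the invariants

Define a clock $\tau$, the effective learning rate ratio $\nu$, and the key quantity $W$ by

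$$\tau=\sigma^2\int_0^t\ell^2\,ds,\qquad\nu=\eta\|u\|^2,\qquad W=\phi-\frac{r^2}\nu .$$

Also put $g=e^{-k\phi/2}\langle h,\bar u^L\odot\hat u^k\rangle$ and $G=E(\hat u)+(L-1)g$.

**Lemma 3.5 (Invariants, with noise).** *Almost surely, $\nu$, $W$ and $\bar u$ are continuously differentiable, and*

$$d\nu=V\nu\,d\tau, \tag{3.4}$$

$$dW=\Big(G-\frac{\nu\|f\|^2}{r^2}+\frac{Vr^2}\nu\Big)d\tau, \tag{3.5}$$

$$d\chi(\bar u)\equiv\frac{L-1}2\big(g\,\bar u^{-k}-e^{-k\phi/2}\,h\odot\hat u^k\big)d\tau, \tag{3.6}$$

$$d\bar u=-\frac{L-1}2e^{-k\phi/2}\,P_{\bar u}\big(h\odot\bar u^{L-1}\odot\hat u^k\big)d\tau. \tag{3.7}$$

*Proof.* Equation (3.4) was obtained after (3.1). Let $w=e^\Gamma u$, where $\Gamma(0)=0$ and $d\Gamma=\ell\langle f,dY\rangle+\frac12\|f\|^2d\tau$. Since $d\log u_i=\ell\langle p_i,dY\rangle-\frac12\|p_i\|^2d\tau$, we have

$$d\log w_i=\hat u_i^k\langle a_i,\ell\,dY+f\,d\tau\rangle-\tfrac12h_i\hat u_i^{2k}d\tau .$$

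Equivalently, $dw_i=w_i\hat u_i^k\langle a_i,\ell\,dY+f\,d\tau\rangle$. As $\hat u=w/\|w\|$, Itô's formula yields

$$d\chi(w)=\|w\|^{-k}\Big[A^\top(\ell\,dY+f\,d\tau)-\frac{L-1}2\,h\odot\hat u^k\,d\tau\Big].$$

The Brownian term lies in the range of $A^\top$. By Lemma 3.1, the process $\bar w=\Pi(w)=\|w\|e^{-\phi/2}\bar u$ is therefore continuously differentiable. Multiplying $d\chi(\bar w)\equiv d\chi(w)$ by $\|\bar w\|^k$ gives

$$d\chi(\bar u)+\bar u^{-k}\,d\log\|\bar w\|\equiv-\frac{L-1}2e^{-k\phi/2}\,h\odot\hat u^k\,d\tau .$$

Take the inner product with the kernel vector $\bar u^L$. Because $\langle\bar u^L,d\chi(\bar u)\rangle=\langle\bar u,d\bar u\rangle=0$, we get $d\log\|\bar w\|=-\frac{L-1}2g\,d\tau$, and (3.6) follows. Multiplying (3.6) by $\bar u^{L-1}$ and applying $P_{\bar u}$ gives (3.7).

Finally, $\phi=2\Gamma+\log\|u\|^2-2\log\|\bar w\|$. Together with Itô's formula for $r^2$, this gives

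$$d\phi=2\ell\langle f,dY\rangle+G\,d\tau,\qquad\frac{d(r^2)}\nu=2\ell\langle f,dY\rangle+\frac{\nu\|f\|^2}{r^2}\,d\tau .$$

Subtracting and using (3.4) proves (3.5). ∎

For $\sigma=0$ the lemma says that $\bar u$ and $\phi-r^2/\eta$ are constant, which recovers the rescaling factor of [1]. For $\sigma>0$, a prime will denote $d/d\tau$. Wherever $V>0$ we may also use $\nu$ as a clock:

$$\frac{dW}{d\nu}=\frac G{V\nu}-\frac{\|f\|^2}{Vr^2}+\frac{r^2}{\nu^2},\qquad\frac{d(\nu^2)}{dt}=2\sigma^2\eta^2Vr^{2L}. \tag{3.8}$$

**Lemma 3.6 (Noiseless flow).** *For $\sigma=0$ the solution exists for all time and $y(t)\to0$.*

*Proof.* See Appendix A.

### 3.3 Long-time behaviour

Let $\delta_0=\frac12\min_i\operatorname{dist}(b,\mathbb R_+a_i)$. By (A2), $0<\delta_0\le\|b\|/2$.

**Lemma 3.7 (States with small residual).** *Suppose $\|y\|\le\delta_0$. With constants depending only on $A,b,L$,*

$$\|f\|\asymp r^{-L},\qquad r\ge c,\qquad V\asymp1,\qquad G\asymp1 .$$

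*For each $\omega>0$ there are $r_\omega,\nu_\omega,\kappa_\omega>0$, depending only on $A,b,L,\omega$, with the following property. If $\phi\ge\omega$, then $r\le r_\omega$. If in addition $\nu\ge\nu_\omega$, then $dW/d\nu\le-\kappa_\omega$.*

*Proof.* We have $r^L\|f\|=\|b-y\|\asymp1$ and $\|f\|\le C$, which gives the first two claims. The claim on $G$ holds because $E(\hat u)\asymp1$ and $0\le g\le C$.

Consider the unit vectors $\hat u\ge0$ for which $f$ lies in the closed cone over the closed ball of radius $\delta_0$ around $b$. They form a compact set. If $V$ vanished at one of them, then $f=\hat u_i^ka_i\ne0$ for some $i$, contradicting the choice of $\delta_0$. Hence $V\asymp1$.

If $\phi\ge\omega$, then Lemma 3.2 bounds $\|f\|$ from below, and therefore bounds $r$ from above. The last claim now follows from (3.8). ∎

**Lemma 3.8 (Pathwise bounds).** *Fix $\eta$ and a compact set $\mathcal N\subset\{r>0,u>0\}$. Suppose that the state at time $t_1$ lies in $\mathcal N$ and that $\|y\|\le\delta_0$ on $[t_1,t_2)$. Then the following hold on this interval, with constants independent of $\sigma$, $t_2$ and the path.*

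1. *$\phi\le C$, $\hat u_i\asymp\bar u_i$ and $J(\hat u)\succeq cI$. If $L\ge3$, then also $\bar u\ge c$.*
2. *$\phi\asymp\|f\|^2$ and $\|\hat u-\bar u\|\le C\|f\|$.*
3. *$r^{2L+2}\asymp\nu$ and $r^{2L+4}\asymp1+\sigma^2(t-t_1)$.*

*In particular, the solution cannot cease to exist while $\|y\|\le\delta_0$.*

*Proof.* *Part 1.* Recall that $\nu\ge\eta$. Whenever $W\ge1$ we have $\phi\ge1$, so Lemma 3.7 applies with $\omega=1$. At such times $dW/d\nu$ is bounded above, and it is negative once $\nu\ge\nu_1$. Hence $W\le C$, and so $\phi\le\max(1,C+r_1^2/\eta)$.

Let $L\ge3$. By (3.3), $\hat u^{-k}\equiv e^{k\phi/2}\bar u^{-k}$, so $\langle\bar u^L,\hat u^{-k}\rangle=e^{k\phi/2}\le C$. The Cauchy–Schwarz inequality gives $\langle\bar u^L,\hat u^k\rangle\ge c\|\bar u^L\|_1^2$, and thus $g\ge c$. By (3.6), the quantity $\Theta=\langle v,\bar u^{-k}\rangle$ satisfies

$$\Theta'=\frac{k(L-1)}2\big(e^{-k\phi/2}\langle v,h\odot\hat u^k\rangle-g\,\Theta\big)\le C-c\,\Theta .$$

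Therefore $\Theta$ and $\langle v,\hat u^{-k}\rangle=e^{k\phi/2}\Theta$ are bounded. It follows that $\bar u\ge c$ and $\hat u\ge c$.

Let $L=2$. Integrating (3.6) from time $0$ gives $\log\bar u^2\equiv\log u_0^2-\tau h+s\mathbf 1$ for some scalar $s$. This is the optimality condition in Lemma 3.3, so $\bar u^2=\pi_\tau$ and $J(\bar u)\succeq cI$. Write $\hat u_i=e^{-\phi/2}\bar u_ie^{\langle a_i,\lambda\rangle}$. Since $A\bar u^2=0$,

$$e^\phi=\sum_i\bar u_i^2e^{2\langle a_i,\lambda\rangle}\ge2\sum_i\bar u_i^2\langle a_i,\lambda\rangle_+=\sum_i\bar u_i^2|\langle a_i,\lambda\rangle|\ge c\|\lambda\| .$$

The last step uses $J(\bar u)\succeq cI$. So $\lambda$ is bounded and $\hat u_i\asymp\bar u_i$, which proves Part 1.

*Part 2.* Apply (3.2) with $w=\hat u$, and let $\lambda$ minimize $\Psi$. On the segment from $0$ to $\lambda$, each entry of the point on the leaf moves monotonically from $\hat u_i$ to $e^{-\phi/2}\bar u_i$. By Part 1, $cI\preceq\nabla^2\Psi\preceq CI$ there. Taylor's formula gives $\|\lambda\|\asymp\|f\|$ and $1-e^{-\phi}\asymp\|\lambda\|^2$. Also $\|\hat u-\Pi(\hat u)\|\le C\|\lambda\|$. Since $\phi\le C$, Part 2 follows.

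*Part 3.* Put $\alpha=L/(L+1)$, $\xi=r^{2L+2}/\nu$ and $\Lambda=r^{2L}\phi$. By Part 2, $\Lambda\asymp1$. Consider

$$Z=\nu^\alpha W=\Lambda\xi^{-\alpha}-\xi^{1-\alpha}.$$

By (3.4) and (3.5),

$$Z'=\nu^\alpha\Big(G-\frac{\|Az\|^2}\xi\Big)+V\big(\alpha\Lambda\xi^{-\alpha}+(1-\alpha)\xi^{1-\alpha}\big). \tag{3.9}$$

If $Z$ is very negative, then $\xi$ is large and $Z'>0$. If $Z$ is very positive, then $\xi$ is small, and $Z'<0$ because $\nu\ge\eta$ and $\alpha<1$. Hence $Z$ is bounded, so $\xi\asymp1$. Moreover, (3.8) gives

$$\frac d{dt}\nu^{2-\alpha}=(2-\alpha)\,\sigma^2\eta^2V\xi^\alpha,\qquad r^{2L+4}=(\xi\nu)^{2-\alpha}. \tag{3.10}$$

This proves Part 3.

On a bounded time interval these estimates bound $r$, $\|u\|$ and $\tau$, and they keep $r$ and $\hat u$ away from zero. The solution therefore continues. ∎

Fix $\delta\in(0,\delta_0]$. By Lemma 3.6 there is a time $t_1$ at which the noiseless flow has $\|y\|<\delta/2$. Let $\mathcal N\subset\{r>0,u>0\}$ be any compact neighbourhood of its state at that time on which $\|y\|\le\delta/2$. We define $\Omega_\sigma$ as the event that the solution exists for all time, lies in $\mathcal N$ at time $t_1$, satisfies $\|y\|<\delta$ afterwards, and has $y\to0$. We discard the null set on which Lemma 3.5 fails.

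**Lemma 3.9 (The residual stays small).** *$\mathbb P(\Omega_\sigma)\to1$ as $\sigma\to0$.*

*Proof.* As its noise vanishes, a diffusion with locally Lipschitz coefficients converges in probability to the noiseless solution, uniformly on bounded time intervals ([19, Chapter 2], after localization). So the state at time $t_1$ lies in $\mathcal N$ with probability tending to $1$. We condition on this event.

Let $t_2$ be the first later time at which $\|y\|=\delta$, and put $\mu(t)=(1+\sigma^2(t-t_1))^{-1/(L+2)}$. Before $t_2$, Lemmas 3.7 and 3.8 give $r^{-2}\asymp\mu$, $\|q\|\asymp r^{-2}$ and $\ell\asymp r^{-L-2}$. By Lemma 3.4,

$$c\mu I\preceq K\preceq C\mu I,\qquad\|R\|\le C\mu^2 .$$

Fix an integer $m\ge L+2$. By Itô's formula and Young's inequality, the drift of $\|y\|^{2m}$ is at most

$$-2mc\,\mu\|y\|^{2m}+C_m\sigma^2\mu^2\|y\|^{2m-2}\le-c\,\mu\|y\|^{2m}+C_m'\sigma^{2m}\mu^{m+1}.$$

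Hence the process

$$\|y(t)\|^{2m}+c\int_{t_1}^t\mu\|y\|^{2m}ds+C'_m\sigma^{2m}\int_t^\infty\mu^{m+1}ds, \tag{3.11}$$

stopped at $t_2$, is a non-negative supermartingale. Its initial value is at most $(\delta/2)^{2m}+O(\sigma^{2m-2})$. The maximal inequality gives $\limsup_{\sigma\to0}\mathbb P(t_2<\infty)\le4^{-m}$. Since $m$ is arbitrary, this probability tends to $0$.

On $\{t_2=\infty\}$ the process (3.11) converges almost surely. Thus $\int\mu\|y\|^{2m}<\infty$ and $\|y\|$ converges. As $\int\mu=\infty$, the limit is $0$. ∎

**Proof of Theorem 2.1.** We work on $\Omega_\sigma$, where the loss tends to $0$ by definition. By Lemma 3.8 we have $\nu\to\infty$, and hence $\tau\to\infty$. Also $\|f\|\asymp\nu^{-\alpha/2}$, which decays exponentially in $\tau$ by (3.4).

If $L=2$, then $\bar u^2=\pi_\tau\to u_*^2$. If $L\ge3$, then $\bar u$ stays in a compact subset of $\mathcal M_+$, and (3.7) together with Lemma 3.8 gives

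$$\bar u'=-\tfrac14P_{\bar u}\nabla E(\bar u)+O(\|f\|).$$

Integrating the derivative of $E(\bar u)$ shows that $\int\|P_{\bar u}\nabla E(\bar u)\|^2d\tau<\infty$. The integrand is Lipschitz in $\tau$, so it tends to $0$. Lemma 3.3 then gives $\bar u\to u_*$. In both cases $\hat u\to u_*$.

Consequently $V\to E_*$ and $G\to LE_*$. In the proof of Part 2 of Lemma 3.8, the Hessian now tends to $2LJ(u_*)$ uniformly on the segment. Since $r^Lf\to b$, this yields

$$\Lambda\to\Lambda_*=b^\top J(u_*)^{-1}b/L.$$

Therefore

$$Z=\zeta(\xi)+o(1),\qquad Z'=\nu^\alpha\Big(LE_*-\frac{\|b\|^2}\xi+o(1)\Big),$$

where $\zeta(\xi)=\Lambda_*\xi^{-\alpha}-\xi^{1-\alpha}$ is strictly decreasing.

Let $\xi_*=\|b\|^2/(LE_*)$ and fix $\epsilon>0$. At all sufficiently late times, $Z\ge\zeta(\xi_*)+\epsilon$ forces $Z'\le-1$, and $Z\le\zeta(\xi_*)-\epsilon$ forces $Z'\ge1$. Thus $Z\to\zeta(\xi_*)$ and $\xi\to\xi_*$. By (3.10),

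$$r^{2L+4}/t\to(2-\alpha)\,\sigma^2\eta^2E_*\xi_*^2,$$

which is (2.1). ∎

**Proof of Theorem 2.2.** If $L=2$, then (A2) forces $M\geq2$, so (A4) means that the column norms are equal. Then $E$ is constant on $\mathcal M$, and $u_*=u_0$ because $u_0\in\mathcal M$. If $L\ge3$, the unit vector proportional to $h^{-1/(2k)}$ lies in $\mathcal M_+$ and is critical for $E$ on the whole sphere. It therefore equals $u_*$, and $h_iu_{*,i}^{2k}=E_*$ for all $i$.

In both cases $u_{*,+}=u_{*,-}>0$, and $D=\operatorname{diag}(u_{*,+}^{2L-2})$ is proportional to $\operatorname{diag}(\rho)^{-1}$.

Let $P$ be the orthogonal projection onto $\ker A_0$, and put

$$\mathsf d=\chi(\hat u_+)-\chi(\hat u_-),\qquad\theta=P\big(\chi(\bar u_+)-\chi(\bar u_-)\big).$$

By (3.3), $P\mathsf d=e^{k\phi/2}\theta$. Cauchy's mean value theorem, applied to $s^L$ and $\chi(s)$ in each entry, gives

$$\beta=Lr^L\,(D+o(1))\,\mathsf d . \tag{3.12}$$

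In particular $f=LA_0(D+o(1))\mathsf d$. The linear map $\mathsf d\mapsto(A_0D\mathsf d,P\mathsf d)$ is injective, so $\|\mathsf d\|\le C(\|f\|+\|\theta\|)$ at late times.

We claim that $r^L\theta\to0$. If $L=2$, then $\theta$ is constant by (3.6), and it vanishes at time $0$. If $L\ge3$, then (3.6) and the identity $\hat u_+^k-\hat u_-^k=k\,\hat u_+^k\odot\hat u_-^k\odot\mathsf d$ give

$$\theta'=-\frac{k(L-1)}2\Big[g\,\theta+e^{-k\phi/2}P\big(h_+\odot\hat u_+^k\odot\hat u_-^k\odot\mathsf d\big)\Big]=-k(L-1)E_*\theta+o(\|f\|+\|\theta\|).$$

Hence $\tilde\theta=\nu^{\alpha/2}\theta$ satisfies

$$\tilde\theta'=-\big(k(L-1)-\tfrac\alpha2\big)E_*\,\tilde\theta+o(1+\|\tilde\theta\|).$$

Since $k(L-1)>\alpha/2$, we obtain $\tilde\theta\to0$. The claim follows from $r^L\asymp\nu^{\alpha/2}$.

Thus $r^L\mathsf d$ is bounded and $r^LP\mathsf d\to0$. By (3.12), $PD^{-1}\beta\to0$, while $A_0\beta\to b$. The equations $PD^{-1}\beta=0$ and $A_0\beta=b$ characterize the stated minimizer, so $\beta$ converges to it. ∎

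### 3.4 Lifetime of the sparse solution

In this section, constants do not depend on $\eta$ or $\sigma$. The symbol $o(1)$ refers to $\eta\to0$, uniformly in $\sigma$, time and the path.

For each small $\eta$ we take $\delta=\eta$. The noiseless flow conserves $\nu$, $W$ and $\bar u$, so we can choose $\mathcal N$ small enough that

$$\eta\le\nu(t_1)\le\eta(1+\eta),\qquad W(t_1)=-r_0^2/\eta+O(1),\qquad\bar u(t_1)=\bar u(0)+o(1). \tag{3.13}$$

By compactness, $\|y\|\le\eta$ implies $r\ge r_{\min}-o(1)$. Fix $\gamma\in(0,r_{\min}^2-r_0^2)$. Then $\phi(t_1)>\gamma/\eta$ for small $\eta$.

The next lemma is a form of the small initialization argument of [2, 3].

**Lemma 3.10 (Small effective initialization).** *Suppose $\|y\|\le\eta$ and $\phi\ge\gamma/\eta$. Suppose also that $\bar u=\bar u(0)+o(1)$ if $L\ge3$, and that $\|\log\bar u\|=O(\log(1/\eta))$ if $L=2$. Then $z=z^\circ+o(1)$.*

*Proof.* By Lemma 3.7, $r$ is bounded, so $s=re^{-\phi/2}\le Ce^{-\gamma/(2\eta)}$. For a large constant $C$, the vector $\tilde z=z^\circ-A^\dagger y+C\|y\|v$ is non-negative and satisfies $A\tilde z=Az$. Since $\chi(x)\equiv\chi(s\bar u)$,

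$$\langle-\chi(s\bar u),z-\tilde z\rangle=\langle\chi(x),\tilde z-z\rangle\le C .$$

The inequality holds because $\chi(x_i)$ and $-x_i^L\chi(x_i)$ are bounded above.

For $L=2$ this gives $\log(1/s)\langle\mathbf 1,z-\tilde z\rangle\le C\log(1/\eta)$. For $L\ge3$ it gives $\langle\bar u^{-k},z-\tilde z\rangle\le Cs^k$, and we recall that $u_0^{-k}\equiv e^{k\phi(0)/2}\bar u(0)^{-k}$. In both cases $\langle u_0^{-k},z-z^\circ\rangle\le o(1)$. Every limit point of $z$ as $\eta\to0$ is therefore a minimizer on $S_+$, and so equals $z^\circ$. ∎

**Proof of Theorem 2.3.** We work on $\Omega_\sigma$, where the first claim holds once $\eta\le\epsilon$. Let $t_\gamma$ be the first time after $t_1$ at which $\phi=\gamma/\eta$. It is finite because $\phi\to0$.

*Before $t_\gamma$.* Here $r\asymp1$ and $\|f\|\asymp1$ by Lemma 3.7. Integrating (3.8) from (3.13) gives

$$0\le\phi\le C/\eta+C\log(\nu/\eta)-c\nu .$$

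Thus $\nu\le C/\eta$, and $\tau-\tau(t_1)\le C\log(1/\eta)$ by (3.4). If $L\ge3$, then $\|\bar u'\|\le Ce^{-\gamma/(2\eta)}$ by (3.7). If $L=2$, then $\langle v,\log\bar u\rangle'\ge-C$ by (3.6), and $\bar u\le1$. In both cases Lemma 3.10 applies, so $z=z^\circ+o(1)$ on $[t_1,t_\gamma]$.

It follows that $r=r_\circ+o(1)$ and $V=V(u_\circ)+o(1)$, with $V(u_\circ)>0$. Put

$$\Delta=r_\circ^2-r_0^2>\gamma,\qquad\kappa=\frac{\|b\|^2}{V(u_\circ)\,r_\circ^{2L+2}}.$$

We integrate the first equation in (3.8) again and add $r^2/\nu$, which gives

$$\eta\phi=\Delta-\kappa\,\eta\nu+o(1).$$

Therefore $\eta\nu(t_\gamma)=(\Delta-\gamma)/\kappa+o(1)$. The second equation in (3.8) now yields

$$t_\gamma-t_1=\frac{(\Delta-\gamma)^2+o(1)}{2\sigma^2\eta^4\kappa^2V(u_\circ)\,r_\circ^{2L}}=\Big(\Big(1-\frac\gamma\Delta\Big)^2+o(1)\Big)T. \tag{3.14}$$

*After $t_\gamma$.* Fix $\omega>0$. For small $\eta$ we have $\nu(t_\gamma)\ge\nu_\omega$, and $W(t_\gamma)\le\gamma/\eta$. By Lemma 3.7, once $\nu$ has increased by a further $\gamma/(\kappa_\omega\eta)$, we have $W\le\omega$ forever. Since $d(\nu^2)/dt\ge c\sigma^2\eta^2$, this takes time at most $C_\omega\gamma T$, where $C_\omega$ does not depend on $\gamma$. From then on, Lemmas 3.2 and 3.7 give

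$$c\,r^{-2L}\le\phi\le\omega+r^2/\nu=\omega+o(1)\,r^2 .$$

If $\omega$ and $\eta$ are small enough, this forces $\|z\|_1\ge cr^L\ge1/\epsilon$.

To conclude, we first choose such an $\omega$. We then choose $\gamma$ with $(2/\Delta+C_\omega)\gamma<\epsilon/2$, and then take $\eta$ small. As $\sigma\to0$ we have $t_1/T\to0$ and $\mathbb P(\Omega_\sigma)\to1$. The remaining two claims follow from (3.14). ∎

**Proof of Theorem 2.4.** For the flow (2.3), set $\ell=r^L$ and $\nu=\eta$. The auxiliary vector $u=\exp(\frac12\int V\,d\tau)\,\hat u$ satisfies (3.1). The proofs of Lemma 3.4, (3.6) and (3.7) therefore apply unchanged. Since $\nu$ is now constant, (3.5) becomes

$$W'=G-\eta\|f\|^2/r^2 .$$

The noiseless flow is the same as before, so (3.13) holds with probability tending to $1$.

Suppose $\eta$ is small. As long as $\|y\|\le\eta$, the first estimates of Lemma 3.7 give $c\le W'\le C$. Hence

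$$\phi\ge\gamma/\eta+c\,(\tau-\tau(t_1)).$$

If $L\geq3$, then (3.7) shows that $\bar u=\bar u(0)+o(1)$. If $L=2$, then $\bar u$ is constant because the column norms are equal. Lemma 3.10 gives $z=z^\circ+o(1)$.

It remains to keep $\|y\|\le\eta$ until time $HT$. Fix $\eta$ and $H$. Since $r$ and $\sigma^2T$ are bounded, so are $\tau-\tau(t_1)$ and $\phi$, independently of $\sigma$. By (3.3), $\langle v,\chi(\hat u)\rangle$ is then bounded below, so the state stays in a compact subset of $\{r>0,\hat u>0\}$. There $K$ is uniformly positive definite, and $K$ and $R$ are bounded.

We may thus use the supermartingale (3.11) with $\mu=1$, with its last integral ending at $HT$. The last term is again $O(\sigma^{2m-2})$, so the probability that $\|y\|$ reaches $\eta$ before time $HT$ tends to $0$. ∎

## 4 Summary and Discussion

Under label noise, the sparse bias of weight normalization is temporary. The growth of $\|u\|$ turns the noise from a regularizer into a force that increases the norm of the solution. We determined the resulting growth law, the limiting predictor and the lifetime of the sparse solution. We also showed that noise separates WN from its projected variant, although the two have the same gradient flow.

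The theorems concern the continuous-time model with small noise and a single magnitude. Several questions remain.

1. Does (2.1) hold for discrete label noise SGD with a fixed step size?
2. What happens for large noise, where the flow may approach zero or a single column?
3. How much weight decay on $u$ is needed to preserve the sparse solution?
4. The flatness formula in Section 2 has an analogue for every homogeneous model. Does the reversal extend to matrix factorization and ReLU networks?

## A Appendix

**Proof of Lemma 3.1.** The quantity $\langle v,\chi(w_\lambda)\rangle$ does not depend on $\lambda$. As observed in [1], an upper bound on the entries of $w_\lambda$ therefore implies a positive lower bound. Since $A^\top$ is injective, the sublevel sets of $\Psi$ are compact. By (3.2), $\Psi$ has a unique minimizer, at which $Aw_\lambda^L=0$. The implicit function theorem gives smoothness. Multiplication by $s>0$ maps leaves to leaves, which gives homogeneity. ∎

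**Proof of Lemma 3.2.** Take $w=\hat u\le1$ in (3.2). On a ball of fixed radius around $0$, the point $w_\lambda$ is defined and its entries are at most $2$. The Hessian of $\Psi$ is bounded there. Taking $\lambda$ to be a small fixed multiple of $-f$ gives $e^{-\phi}\le1-c\|f\|^2$, so $\phi\ge c\|f\|^2$.

For the second claim, let $\zeta$ minimize $\|\zeta\|_1$ subject to $0\le\zeta\le\hat u^L$ and $A\zeta=f$. No nonzero non-negative kernel vector is supported inside the support of $\zeta$, since a small multiple of it could be subtracted. For each of the finitely many supports with this property, compactness gives $\|\zeta\|_1\le C\|A\zeta\|$. Thus $\pi=\hat u^L-\zeta$ is a kernel vector with $0\le\pi\le\hat u^L$ and $\|\hat u^L-\pi\|_1\le C\|f\|$.

Let $\psi(a)=\inf_{s>0}(s^2-2a\chi(s))$. For $a>0$ the infimum is attained at $s=a^{1/L}$, and $\psi$ is continuous on $[0,1]$. Using $\chi(\Pi(\hat u))\equiv\chi(\hat u)$ and $\chi(\hat u)\le0$, we obtain

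$$e^{-\phi}\ge\sum_i\psi(\pi_i)+2\langle\pi,\chi(\hat u)\rangle\ge\sum_i\psi(\pi_i)+2\langle\hat u^L,\chi(\hat u)\rangle=1+\sum_i\big(\psi(\pi_i)-\psi(\hat u_i^L)\big).$$

The claim follows from the uniform continuity of $\psi$. ∎

**Proof of Lemma 3.3.** Let $L\ge3$. On the cone $\{\zeta\ge0:A\zeta=0\}$, the function

$$F(\zeta)=\frac1{L-1}\sum_ih_i\zeta_i^{2-2/L}-\sum_i\zeta_i^{2/L}$$

is strictly convex and coercive. At a point with a zero entry, its derivative in the direction $v$ is $-\infty$. So its unique minimizer is positive, and it is the only critical point.

For $w\in\mathcal M$ we have $F((sw)^L)=s^{2L-2}E(w)/(L-1)-s^2$. This is minimal at $s^{2k}=1/E(w)$, with value $-\frac k{L-1}E(w)^{-1/k}$, which increases with $E(w)$. Hence minimizers of $E$ on $\mathcal M$ give minimizers of $F$, and critical points of $E$ on $\mathcal M_+$ give critical points of $F$. This proves the first part.

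Let $L=2$. The objective is strictly convex on a compact set, so $\pi_\tau$ is unique and continuous in $\tau$. It is positive because, at a point with a zero entry, the derivative of the entropy towards $v/\|v\|_1$ is $-\infty$. Comparison with $u_*^2$ gives

$$\mathrm{KL}(\pi_\tau\,|\,u_0^2)+\tau\big(\langle h,\pi_\tau\rangle-E_*\big)\le\mathrm{KL}(u_*^2\,|\,u_0^2).$$

Both terms on the left are non-negative, so every limit point of $\pi_\tau$ equals $u_*^2$.

It remains to see that $J(u_*)\succ0$. If the column norms are equal, then $u_*^2=\pi_0>0$. If any $M$ columns are independent, then the nonzero kernel vector $u_*^2$ has more than $M$ nonzero entries, and the corresponding columns span $\mathbb R^M$. ∎

**Proof of Lemma 3.4.** By (1.2), (3.1) and Itô's formula,

$$d\log x_i=\langle q+\ell p_i,dY\rangle-\tfrac12\sigma^2\big(\|q\|^2+\ell^2\|p_i\|^2+\ell^2V\big)dt .$$

Since $p_i$ and $V$ are bounded,

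$$dz_i=Lz_i\langle q+\ell p_i,dY\rangle+\sigma^2z_i\Big(\tfrac{L(L-1)}2\|q\|^2+O(\ell\|q\|+\ell^2)\Big)dt .$$

Multiply by $-a_i$ and sum over $i$, using $\sum_iz_ia_i=r^Lf$ and $\sum_iz_ia_ip_i^\top=r^L(J(\hat u)-ff^\top)$. This gives the formula for $K$ and the bound on $R$. The lower bound on $K$ holds because $J(\hat u)-ff^\top\succeq0$ by (3.1). ∎

**Proof of Lemma 3.6.** Here $\nu$, $W$ and $\bar u$ are constant. The norm $\|y\|$ is non-increasing, so $r^L\|f\|$ is bounded. If $r\to\infty$ along a sequence of times, then $\phi\to0$ by Lemma 3.2 and $W\to-\infty$, a contradiction. Thus $r$ and $\phi=W+r^2/\eta$ are bounded.

By (3.3), $\langle v,\chi(\hat u)\rangle$ is then bounded below, so $\hat u\ge c$. The time derivative of $\log r$ is bounded, so the solution exists for all time. By (A3), we eventually have $\|Az\|\ge c$ and hence $r\ge c$. From then on $K\succeq cI$ by Lemma 3.4, and $y\to0$. ∎

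## References

[1] H.-H. Chou, H. Rauhut, R. Ward. Robust implicit regularization via weight normalization. arXiv:2305.05448.

[2] H.-H. Chou, J. Maly, H. Rauhut. More is less: inducing sparsity via overparameterization. *Information and Inference*, 2023.

[3] B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

[4] T. Salimans, D. P. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

[5] X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, Q. Liu. Implicit regularization and convergence for weight normalization. *NeurIPS*, 2020.

[6] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. *COLT*, 2021.

[7] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

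[8] L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*, 2022.

[9] S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*, 2021.

[10] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[11] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

[12] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[13] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

[14] K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: sharpness reduction. *NeurIPS*, 2022.

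[15] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

[16] C. Vega, C. Molinari, L. Rosasco, S. Villa. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040.

[17] T. Zhang et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.

[18] Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.

[19] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.
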